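# CONVERGENCE OF DEPTH CONTOURS WITHOUT A LIMITING DEPTH

Claude

*Autonomous unpublished manuscript*

General theorems on sample depth contours assume that the depth itself converges. We remove this assumption for depths with convex level sets, under a density with nested convex model contours. Suppose that any two points on one model contour eventually receive depths within $w_n$ of each other. Then the contour error, measured in probability content and uniformly over all levels, is bounded on both sides by the concentration function of the observed depths, up to a shift $w_n$ in its argument and a vanishing remainder. This contains the theorem of He and Wang (1997) and gives a necessary and sufficient condition for contour convergence. At elliptic densities in the plane, convergence follows from deterministic properties alone: convexity, affine invariance, bounded influence of an observation and a unit gain in depth for observations surrounded by others. For bounded densities with polynomially decaying tails, the rate is $n^{-1/6}(\log n)^{1/2}$. At the uniform distribution on a ball, this rate is optimal for the class in the plane, and convergence can fail in every higher dimension.

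*Key words and phrases.* Affine invariance, bounded influence, concentration function, contour, data depth, elliptic distributions.

## 1. Introduction.

A depth ranks the points of a multivariate dataset by centrality. Tukey (1975) counted the observations in the emptiest halfspace containing a point. Convex hull peeling, discussed by Barnett (1976), counts the hulls that must be removed before the point is exposed. In either case the contour enclosing the $k$ deepest observations plays the role of a sample quantile. One would like it to approach the model contour of probability $k/n$, which for an elliptic distribution is an ellipsoid.

He and Wang (1997) gave a general result of this kind. They assume that the sample depth has closed convex level sets and converges, uniformly on compact sets, to a function with elliptic contours. They prove that the contours converge, with a margin in the depth level, exactly when the limit is strictly monotone. Zuo and Serfling (2000) treated general distributions, and Kim (2000) obtained root-$n$ rates. Dyckerhoff (2016) related the different modes of convergence of depths and regions, and showed that pointwise convergence suffices for convex, strictly monotone depths. For Tukey's depth there are finer results by Nolan (1992), Brunel (2019) and Ilienko, Molchanov and Turin (2023).

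All of this work starts from a population depth. One must find it, prove convergence to it and show that it has no flat parts. This can be hard. For convex hull peeling, the limit was established only by Calder and Smart (2020), for continuous positive densities on bounded convex domains. Yet the contours depend only on the order of the depth values, so a limit should not be needed.

We prove a contour theorem that uses none. It compares the depths of two points on the same model contour, and it bounds the error from both sides by a quantity computed from the observed depths. We then ask whether contour convergence can be read off from deterministic properties of a depth. For a class containing both Tukey's depth and convex hull peeling, the answer at elliptic densities is yes in dimension two and no in all higher dimensions. The exact worst-case rate at the uniform distribution on a disc is $n^{-1/6}(\log n)^{1/2}$.

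Section 2 contains the general theorem. Section 3 recovers the result of He and Wang and then turns to the deterministic conditions. All longer proofs are in the Appendix.

## 2. Preliminaries and main results.

Let $x_1,x_2,\dots$ be independent observations from a distribution $F$ on $R^p$, $p\ge2$, and let $P_n$ be the empirical distribution of the first $n$. The model contours are described as follows.

**(F1)** $F$ has a density $f$. There is a continuous function $U:R^p\to[0,1]$ such that, for $0<\alpha<1$, the set $S_\alpha=\{U\le\alpha\}$ is convex and bounded and $F(S_\alpha)=\alpha$.

We use the notation $S_\alpha$ for all real $\alpha$, so that $S_\alpha=\emptyset$ for $\alpha<0$ and $S_\alpha=R^p$ for $\alpha\ge1$. By continuity, $U=\alpha$ on the model contour $\partial S_\alpha$. Rates require one more condition.

**(F2)** For some $C_0<\infty$ and $\kappa\in(0,1]$,
$$f(x)\le C_0(1+|x|)^{-p-\kappa},\qquad 1-U(x)\le C_0|x|^{-\kappa},\qquad |U(x)-U(y)|\le C_0|x-y|^\kappa .$$

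The main example is an elliptic density, that is, a function of $e(x)=(x-\mu)'\Sigma^{-1}(x-\mu)$. We then take $U(x)=F\{y:e(y)\le e(x)\}$, and (F1) always holds. In this case the first inequality in (F2) implies the others, after an increase of $C_0$, because $e(x_1)^{1/2}$ has a density bounded by a multiple of $(1+r)^{-1-\kappa}$.

A depth is a real function $D_n(x)=D_n(x;x_1,\dots,x_n)$, measurable in the data. In this section we require only the following.

**(C1)** The set $\{x:D_n(x)\ge c\}$ is convex for every $c$.

Let $c_1\ge\dots\ge c_n$ be the ordered depths of the observations. For a margin $\delta\ge0$, the *contour error* $\Delta_n(\delta)$ is the infimum of all $\varepsilon>0$ such that
$$S_{k/n-\varepsilon}\subset\{D_n>c_k+\delta\}\subset\{D_n\ge c_k-\delta\}\subset S_{k/n+\varepsilon}\qquad\text{for all }1\le k\le n. \tag{2.1}$$
These are the inclusions (2.9) of He and Wang (1997), imposed at all levels at once. In particular, $\Delta_n(0)<\varepsilon$ places every contour $\{D_n=c_k\}$ inside $S_{k/n+\varepsilon}\setminus S_{k/n-\varepsilon}$.

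We compare $\Delta_n$ with the concentration function of the observed depths,
$$Q_n(w)=\max_c P_n\{x:c\le D_n(x)\le c+w\},\qquad w\ge0 .$$
Thus $Q_n(0)$ is the largest fraction of tied observations, and $Q_n(2w)\le2Q_n(w)$.

Let $Z_n$ be the supremum of $|P_n(A)-F(A)|$ over all closed slabs, closed halfspaces and sets $S_\alpha$. These form a Vapnik–Červonenkis class. Hence $EZ_n\le Cn^{-1/2}$ [van der Vaart and Wellner (1996), Section 2.14], and the inequality of McDiarmid (1989) gives
$$\Pr\{Z_n>C(t/n)^{1/2}\}\le\exp(-t),\qquad t\ge1, \tag{2.2}$$
with $C$ depending only on $p$. In particular, $Z_n\to0$ almost surely.

The next two lemmas are deterministic.

**LEMMA 1.** *Assume* (F1). *Let $m\ge4$ be an integer and put $B_i=S_{i/m}$. There are finite sets $T_i\subset\partial B_i$, $2\le i\le m-1$, with the following properties.*

(a) *$B_{i-1}$ is contained in the convex hull of $T_i$.*

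(b) *If a convex set $K$ misses $T_i$ and is not contained in $B_{i+1}$, then $K\cap B_{i-1}$ lies in a closed slab of $F$-measure at most $1/m$.*

*Under* (F2), *the sets can be chosen with at most $m^C$ points in total, where $C$ depends only on $F$ and $U$.*

**LEMMA 2.** *Assume* (F1) *and* (C1). *Suppose that $|D_n(x)-D_n(y)|\le w$ whenever $x$ and $y$ belong to the same set $T_i$. Then, for all $\delta\ge0$,*
$$Q_n(\delta)-Z_n-\frac1n\ \le\ \Delta_n(\delta)\ \le\ Q_n(\delta+w)+\frac7m+4Z_n+\frac1n .$$
*The first inequality does not require the hypothesis involving $w$.*

We can now state the main theorem.

**THEOREM 1.** *Assume* (F1) *and* (C1), *and let $w_n\ge0$ be constants or random variables.*

(i) *Suppose that for each $\alpha\in(0,1)$ and each pair $x,y\in\partial S_\alpha$,*
$$|D_n(x)-D_n(y)|\le w_n\quad\text{for all large }n,\text{ almost surely.} \tag{2.3}$$
*Then there are $r_n\to0$ almost surely such that*
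$$Q_n(\delta)-r_n\ \le\ \Delta_n(\delta)\ \le\ Q_n(\delta+w_n)+r_n\qquad\text{for all }\delta\ge0. \tag{2.4}$$
*In particular, for any margins $\delta_n\ge w_n$, almost surely $\Delta_n(\delta_n)\to0$ if and only if $Q_n(\delta_n)\to0$.*

(ii) *Assume* (F2) *instead of* (2.3). *Let $\gamma_n$ be the supremum of $\Pr\{|D_n(x)-D_n(y)|>w_n\}$ over the same pairs. There is a constant $C$, depending only on $F$ and $U$, such that for $n\ge2$ and $t\ge1$,* (2.4) *holds with $r_n=C(t/n)^{1/2}$ on an event of probability at least $1-\exp(-t)-n^C\gamma_n$.*

The theorem may be applied to any monotone transform of the depth. A natural choice is the rank $R_n(x)=P_n\{y:D_n(y)>D_n(x)\}$, a version of which was studied by Liu and Singh (1993). This gives an exact criterion.

**COROLLARY 1.** *Assume* (F1) *and* (C1). *Then*
$$\sup_x|R_n(x)-U(x)|\le\Delta_n(0)+1/n. \tag{2.5}$$
*Moreover, $\Delta_n(0)\to0$ almost surely if and only if $Q_n(0)\to0$ almost surely and, for each pair $x,y$ on a common model contour, $R_n(x)-R_n(y)\to0$ almost surely.*

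**REMARK 1.** He and Wang observed that their monotonicity condition is not necessary once the margin $\delta$ is dropped. Corollary 1 gives a condition that is both necessary and sufficient. Neither it nor (2.3) compares points on different contours; convexity forces the correct order between them.

**REMARK 2.** The error in (2.1) is measured in probability content. The outer inclusion is automatic when $k/n\ge1-\varepsilon$, so we make no claim about the Euclidean position of the outermost contours. Closedness of the level sets is not used. Their convexity is essential to the proof, and simplicial depth is therefore not covered.

## 3. Applications and examples.

We begin with depths that have a limit, and then replace the assumptions on the limit by deterministic ones.

**EXAMPLE 3.1** (Depths with a limit). Assume (F1) and (C1). Suppose that, almost surely, $D_n\to D$ uniformly on compact sets, where $D$ is nonrandom and constant on each model contour. Then (2.3) holds for every constant $w_n=w>0$.

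Let $Q$ be the concentration function of $D(x_1)$. For every $\eta>0$ we have $P_n\{|D_n-D|>\eta\}\to0$. The Glivenko–Cantelli theorem therefore gives, for $\delta>0$,
$$Q(\delta/2)\le\liminf_n Q_n(\delta)\le\limsup_n Q_n(\delta)\le Q(2\delta).$$
Since $Q(\delta)$ decreases to the largest atom as $\delta\downarrow0$, Theorem 1 yields
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Delta_n(\delta)=\max_cF\{D=c\}\qquad\text{a.s.} \tag{3.1}$$
For a positive elliptic density, the right side vanishes exactly when $D$ is strictly monotone in $e(x)$. By monotonicity in $k$, inclusions on a fine finite grid of levels imply inclusions at all levels. Theorem 1 of He and Wang (1997) is thus the statement that one side of (3.1) vanishes if and only if the other does.

**EXAMPLE 3.2** (Invariant depths of bounded influence). Consider the following properties, required for all datasets.

**(C2)** $D_n(x;x_1,\dots,x_n)$ is unchanged when one nonsingular affine map is applied to $x$ and to all observations.

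**(C3)** Replacing one observation changes $D_n(x)$ by at most a constant $b_n>0$, for every $x$.

A condition like (C3) is among the axioms for combinatorial depths in Schnider (2023).

Let $F$ be elliptic and $e(x)=e(y)$. Some affine map preserves $F$ and takes $x$ to $y$, so $D_n(x)$ and $D_n(y)$ have the same distribution. They are bounded by (C3), and their difference has mean zero. McDiarmid's inequality gives
$$\Pr\{|D_n(x)-D_n(y)|>w\}\le2\exp\{-w^2/(2nb_n^2)\}.$$
Combining this with the Borel–Cantelli lemma and the two parts of Theorem 1 proves the next result.

**THEOREM 2.** *Let $F$ have an elliptic density on $R^p$, and assume* (C1)–(C3).

(i) *Inequality* (2.4) *holds with $w_n=2b_n(n\log n)^{1/2}$ and $r_n\to0$ almost surely.*

(ii) *Under* (F2), *for $n\ge2$, it holds with probability at least $1-n^{-2}$ with $w_n=Cb_n(n\log n)^{1/2}$ and $r_n=C(\log n/n)^{1/2}$, where $C$ depends only on $F$.*

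For these depths no consistency proof is needed in any dimension. It is enough that no interval of length $w_n$ contains a sizable fraction of the observed depths.

**EXAMPLE 3.3** (Layered depths). The remaining condition on $Q_n$ also has a deterministic counterpart.

**(C4)** If an observation $x_i$ lies in the interior of the convex hull of a set $Y$ of observations, then $D_n(x_i)\ge1+\min_{y\in Y}D_n(y)$.

For an integer-valued depth satisfying (C1), this only asks that a surrounded observation be strictly deeper than the shallowest of those surrounding it. For $b\ge1$, let $\mathcal D_p(b)$ be the class of sequences $(D_n)$ on $R^p$ that satisfy (C1)–(C4) for all datasets, with $b_n=b$.

Tukey's depth $H_n(x)$, the least number of observations in a closed halfspace containing $x$, belongs to $\mathcal D_p(1)$. To check (C4), note that a halfspace with $x_i$ on its boundary has some $y\in Y$ in its interior, and moving the boundary to $y$ removes $x_i$. Convex hull peeling depth also belongs to $\mathcal D_p(1)$; see Step 1 in the proof of Theorem 4. The class is closed under adding constants and taking the minimum of two members. It imposes no relation between different sample sizes, so its members need not converge.

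**THEOREM 3.** *Let $F$ have an elliptic density on $R^2$, and let $(D_n)\in\mathcal D_2(b)$. Then $\Delta_n(0)\to0$ almost surely. Under* (F2), *for $n\ge2$,*
$$\Delta_n(0)\le Cb\,n^{-1/6}(\log n)^{1/2}$$
*with probability at least $1-2n^{-2}$, where $C$ depends only on $F$.*

The first assertion needs no continuity, positivity or tail condition on the density. Our last result shows that the exponent, the logarithm and the restriction to the plane are all unavoidable.

**THEOREM 4.** *Let $p\ge2$ and let $F$ be uniform on the unit ball of $R^p$. There are $c>0$ and a nonnegative integer-valued depth in $\mathcal D_p(2)$, vanishing outside the convex hull of the data, such that for each sufficiently large $n$, with probability at least $1/2$,*
$$\Delta_n(0)\ge\begin{cases}c\,n^{-1/6}(\log n)^{1/2},&p=2,\\ c,&p\ge3.\end{cases}$$

The dimension enters through two competing scales. Condition (C3) allows random fluctuations of order $n^{1/2}$ at each point. Condition (C4) forces only about $n^{2/(p+1)}$ depth levels, the order of the number of convex layers found by Dalal (2004). The second scale is the larger one only for $p=2$.

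The rate is a worst case over the class, and particular members such as Tukey's depth do better. Together with (A.2) below, Theorem 4 also shows that the order of $w_n$ in Theorem 2(ii) cannot be reduced in general.

## APPENDIX

**Proofs.** The constants $C$ and $c$ may change from line to line.

**PROOF OF LEMMA 1.** Choose $\rho\ge1$ and $\eta,s\in(0,1]$ such that

- $B_{m-1}\subset\{|x|\le\rho\}$;
- $|U(x)-U(y)|<1/m$ whenever $|x|\le\rho$ and $|x-y|\le\eta$;
- every slab of width $2ps$ has $F$-measure at most $1/m$.

The last choice is possible by tightness and absolute continuity. Put $\tau=s\eta/(3\rho)$, and let $T_i\subset\partial B_i$ be a $\tau$-net of $\partial B_i$ with at most $(3\rho/\tau)^p$ points. Under (F2), the numbers $\rho$, $1/\eta$ and $1/s$ can be bounded by powers of $m$. This gives the bound on the number of points.

The $\eta$-neighborhood of $B_{i-1}$ lies in $B_i$. Hence, for every unit vector $u$,
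$$\max_{T_i}u'x\ \ge\ \max_{B_i}u'x-\tau\ \ge\ \max_{B_{i-1}}u'x+\eta-\tau .$$
Since $\tau\le\eta$, this proves (a).

For (b), take $y\in K\setminus B_{i+1}$. Suppose that $K\cap B_{i-1}$ contains a closed ball with center $a$ and radius $s$. The segment from $a$ to $y$ meets $\partial B_i$ at a point $z$ with $|y-z|>\eta$ and $|z-a|\le2\rho$. By convexity, $K$ contains the closed ball about $z$ of radius
$$s\,\frac{|y-z|}{|y-a|}\ \ge\ \frac{s\eta}{\eta+2\rho}\ \ge\ \tau .$$
This ball meets $T_i$, a contradiction. So $K\cap B_{i-1}$ contains no ball of radius $s$. By John's ellipsoid theorem, it lies in a slab of width $2ps$. □

**PROOF OF LEMMA 2.** *The lower bound.* The maximum defining $Q_n(\delta)$ is attained on an interval $[c_k-\delta,c_k]$. Take the smallest index $k$ with this value of $c_k$. If (2.1) holds, then
$$\frac{k-1}n+Q_n(\delta)= P_n\{D_n\ge c_k-\delta\}\le P_n(S_{k/n+\varepsilon})\le\frac kn+\varepsilon+Z_n ,$$
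as required.

*A dichotomy for level sets.* For $1\le i\le m-2$, put
$$\ell_i=\inf_{B_i}D_n,\qquad K_i=\{D_n>\ell_i+w\},\qquad\theta=4/m+3Z_n .$$
The $\ell_i$ are nonincreasing and the $K_i$ are convex. By (C1) and Lemma 1(a), $\ell_i\ge\min_{T_{i+1}}D_n$, so that $\max_{T_{i+1}}D_n\le\ell_i+w$. It follows that $K_i$ misses $T_j$ for every $j\ge i+1$. We claim that
$$K_i\subset B_{i+2}\quad\text{or}\quad P_n(K_i)\le\theta. \tag{A.1}$$
If the inclusion fails, let $j$ be the largest integer with $K_i\not\subset B_{j+1}$. Then $i+1\le j\le m-2$ and $K_i\subset B_{j+2}$. By Lemma 1(b), $K_i$ is covered by $B_{j+2}\setminus B_{j-1}$ and a slab of measure at most $1/m$. This proves (A.1). In either case, $P_n(K_i)\le i/m+\theta$.

Now fix $k$ and write $q=Q_n(\delta+w)$.

*The inner inclusion.* Suppose that $D_n(x)\le c_k+\delta$, and let $i\ge1$ be the least integer with $x\in B_i$. If $i\le m-2$, then $\ell_i\le c_k+\delta$, and so
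$$\{D_n\ge c_k\}\subset K_i\cup\{c_k\le D_n\le c_k+\delta+w\}.$$
Hence $k/n\le i/m+\theta+q$. This inequality is trivial if $i\ge m-1$. Since $i/m\le U(x)+1/m$, we obtain $U(x)\ge k/n-q-\theta-1/m$. The first inclusion in (2.1) thus holds for $\varepsilon>q+5/m+3Z_n$.

*The outer inclusion.* Let $h=k+\lceil n\theta\rceil$, and let $i$ be the least integer with $i/m\ge h/n+q+Z_n$. Since
$$\frac{i+2}m\le\frac kn+q+\frac7m+4Z_n+\frac1n ,$$
it suffices to show that $\{D_n\ge c_k-\delta\}\subset B_{i+2}$. This is trivial if $i\ge m-2$. Otherwise $h<n$, and
$$P_n(B_i)\ge\frac hn+q>\frac{h-1}n+q\ge P_n\{D_n\ge c_h-\delta-w\}.$$
Therefore $\ell_i+w<c_h-\delta$, and
$$K_i\supset\{D_n\ge c_h-\delta\}\supset\{D_n\ge c_k-\delta\}.$$
In particular $P_n(K_i)\ge h/n>\theta$, so (A.1) gives $K_i\subset B_{i+2}$. □

**PROOF OF THEOREM 1.** For (i), let $r_n$ be the least nonnegative number for which (2.4) holds. For each fixed $m$, Lemma 2 involves finitely many nonrandom pairs. By (2.3), almost surely it applies with $w=w_n$ for all large $n$. Hence $\limsup r_n\le7/m$ for every $m$, and $r_n\to0$. The equivalence follows from $Q_n(\delta_n+w_n)\le2Q_n(\delta_n)$.

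For (ii), take $m=n+2$. There are at most $n^C$ pairs, so the hypothesis of Lemma 2 fails with probability at most $n^C\gamma_n$. Now use (2.2). □

**PROOF OF COROLLARY 1.** Let $\varepsilon>\Delta_n(0)$ and $j=nR_n(x)$. If $j<n$, then $D_n(x)\ge c_{j+1}$, so $U(x)\le(j+1)/n+\varepsilon$. If $j\ge1$, then $D_n(x)<c_j$, so $U(x)\ge j/n-\varepsilon$. Both bounds are trivial in the excluded cases. This proves (2.5). Necessity of the two conditions follows from (2.5) and the lower bound in Lemma 2.

For sufficiency, note that $-R_n$ is a nondecreasing function of $D_n$. It therefore satisfies (C1), and the inclusions (2.1) for $-R_n$ with $\delta=0$ imply those for $D_n$. If $r\le r'$ are ranks of observations, the fraction of observations with rank in $[r,r')$ is $r'-r$, and those with rank $r'$ are tied in depth. So the concentration function of $-R_n$ at $w$ is at most $w+Q_n(0)$. Theorem 1(i), applied to $-R_n$ with any constant $w>0$, gives $\limsup\Delta_n(0)\le w$. □

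**PROOF OF THEOREM 3.** Almost surely no three observations are collinear. By (C4), the observations with depths in an interval $[c,c+1)$ are then in convex position. Those with depths in $[c,c+w]$ form a union of at most $w+1$ such sets.

Valtr (1995) proved that $k\ge3$ independent uniform points in a square are in convex position with probability $\{\binom{2k-2}{k-1}/k!\}^2$. Let $E$ be a Borel subset of a square of side $s$, with $f\le a/s^2$ on $E$. The expected number of $k$-sets of observations that lie in $E$ and are in convex position is at most
$$\frac{(na)^k}{k!}\Big(\frac{4^k}{k!}\Big)^2\le\Big(\frac{322\,na}{k^3}\Big)^k .$$
This is at most $2^{-k}$ when $k\ge9(na)^{1/3}$.

First take $E=\{x:|x|\le r,\ f(x)\le r\}$. By the Borel–Cantelli lemma, almost surely for all large $n$,
$$Q_n(w)\le P_n(E^c)+C_r(w+1)n^{-2/3}\qquad\text{for all }w .$$
With $w_n=2b(n\log n)^{1/2}$ we get $\limsup Q_n(w_n)\le F(E^c)$, which tends to zero as $r\to\infty$. Theorem 2(i) now gives $\Delta_n(0)\to0$.

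Under (F2), take $E_0=\{|x|<1\}$ and $E_j=\{2^{j-1}\le|x|<2^j\}$. On $E_j$ we may use $a=C2^{-j\kappa}$. For suitable constants, with probability at least $1-n^{-2}$, all observations lie in sets $E_j$ with $j\le C\log n$, and each such $E_j$ contains at most $C(n2^{-j\kappa})^{1/3}+C\log n$ observations in convex position. Summing over $j$ gives
$$Q_n(w)\le C(w+1)n^{-2/3}\qquad\text{for all }w. \tag{A.2}$$
The rate follows from Theorem 2(ii). □

**PROOF OF THEOREM 4.** We build an affine invariant function whose contours have random dents, and then peel the data around its level sets to obtain (C4). The insertion argument in Step 1 and the outward chains in Steps 3 and 5 adapt ideas used for ordinary peeling by Dalal (2004) and Calder and Smart (2020). Until the last line of the proof, $C$ and $c$ depend only on $p$ and not on the parameter $M$ below.

*Step 1. Peeling around an obstacle.* Let $X$ be a finite dataset and $\psi\ge0$ a bounded function. Define
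$$O_j=\operatorname{int}\{\psi>j\},\qquad V_0=R^p,\qquad V_{j}=\operatorname{int\,conv}\big(O_{j}\cup(X\cap V_{j-1})\big),\quad j\ge1 .$$
By induction, the $V_j$ decrease in $j$ and increase with $\psi$ and $X$. They are convex, contain $O_j$ and are eventually empty. Put
$$G(x)=G(x;\psi,X)=\max\{j:x\in V_j\}.$$
Then $G$ satisfies (C1) and (C4). For $\psi=0$ it is the convex hull peeling depth.

Raising $\psi$ by at most one raises $G$ by at most one. Indeed, the new sets satisfy $\tilde O_{j+1}\subset O_j$, and induction gives $\tilde V_{j+1}\subset V_j$.

Inserting a point $y$ into $X$, with $\psi$ fixed, also raises $G$ by at most one. Let $\tilde V_j$ be the new sets and $l$ the new depth of $y$. Deleting a generator that is interior to a convex hull does not change the hull, so $\tilde V_j=V_j$ for $j\le l$. In particular $\tilde V_{l+1}\subset V_l$. Since $y\notin\tilde V_{l+1}$, induction gives $\tilde V_{j+1}\subset V_j$ for all $j\ge l$.

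Consequently, if replacing an observation changes $\psi$ by at most one, it changes $G$ by at most two. For $\psi=0$ the change is at most one.

*Step 2. The depth.* Let $F_1$ be the distribution function of $u'x_1$ for a unit vector $u$. Its density is proportional to $(1-s^2)_+^{(p-1)/2}$. For an affine function $a(x)=v'x+t$ with $v\ne0$, let $d(a)$ be the Kolmogorov distance between the law of $a(x_1)$ and $F_1$. Let $d_n(a)$ be the same distance for the empirical law of $a(x_1),\dots,a(x_n)$. Then $|d_n(a)-d(a)|\le Z_n$. We identify $a$ with $(v,t)$ and a unit vector $u$ with $(u,0)$.

Put $\sigma(a)=|t|+\big||v|-1\big|$. Comparing the two distribution functions at $t\pm|v|/2$ gives $d(a)\ge|F_1(\pm\frac12)-F_1(t\pm|v|/2)|$. For one choice of sign, the arguments differ by at least $\sigma(a)/2$. Hence, for some $c_0>0$,
$$d(a)\ge c_0\min\{1,\sigma(a)\}. \tag{A.3}$$
Both densities are the same power of the positive part of a concave quadratic. The set where one exceeds the other thus consists of at most two intervals. So, for $|g|\le1$,
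$$|Eg(a(x_1))-Eg(u'x_1)|\le8d(a). \tag{A.4}$$

Fix $\beta>0$ smaller than $1/32$, $c_0/16$ and $\{1-F_1(3/4)\}/3$. Let $A\ge1$ be a constant to be fixed in Step 3. Let $M=n^{1/24}$ if $p=2$, and let $M$ be a large constant if $p\ge3$. Put $L=AM^4n^{1/2}$. In both cases $L\ge An^{2/(p+1)}$ and $L=o(n)$. Define
$$\psi(x)=\inf_a\Big[\beta\sum_{i=1}^n\{1+\cos(Ma(x_i))\}+\frac n2\,d_n(a)+L\{3-a(x)\}_+\Big]. \tag{A.5}$$
This function is affine invariant and has convex upper level sets. Choosing $a$ with $a(x)\ge3$ shows that $0\le\psi\le n$. Replacing an observation changes it by at most $2\beta+1/2<1$. Our depth is
$$D_n(x)=\min\{G(x;\psi,\{x_1,\dots,x_n\}),\,H_n(x)\}.$$
It is measurable, since the infimum and the open convex sets $O_j$ are determined by rational parameters and points. By Step 1 it belongs to $\mathcal D_p(2)$, and it vanishes outside the convex hull of the data.

*Step 3. Three likely events.* Put
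$$W(a)=\beta\sum_{i=1}^n\{\cos(Ma(x_i))-E\cos(Ma(x_1))\},\qquad s_0=\beta nE\{1+\cos(Mu'x_1)\}.$$
The number $s_0$ does not depend on the unit vector $u$, and $s_0+W(u)\le2\beta n$. Let $N=\lfloor M^{1/2}\rfloor$ and $u_j=(\cos(j/N),\sin(j/N),0,\dots,0)'$ for $1\le j\le N$. We show that each of (A.6), (A.7) and (A.8) has probability at least $0.9$ when $M$ and $n$ are large.

Let $\Lambda$ be the Lipschitz constant of $W$ on $\{|(v,t)|\le2\}$. Each partial derivative of $W$ is a centered sum of terms $-\beta M\zeta_i\sin(Ma(x_i))$, where $\zeta_i$ is $1$ or a coordinate of $x_i$. Symmetrization and the contraction inequality [Ledoux and Talagrand (1991), Theorem 4.12] give, with independent random signs $\epsilon_i$,
$$E\Lambda\le CM^2E\sup_{|(v,t)|\le2}\Big|\sum_i\epsilon_ia(x_i)\Big|\le CM^2n^{1/2}.$$
Markov's inequality now gives the first event:
$$\Lambda\le CM^2n^{1/2},\qquad nZ_n\le Cn^{1/2},\qquad|W(u_1)|\le Cn^{1/2}. \tag{A.6}$$
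On it, $\Lambda=o(n)$ and $\Lambda^2/L\le Cn^{1/2}$.

The second event is
$$\min_{j\le N}W(u_j)\le-c(n\log M)^{1/2}. \tag{A.7}$$
Let $\Gamma_{jk}$ be the covariance of $\cos(Mu_j'x_1)$ and $\cos(Mu_k'x_1)$. The characteristic function $\varphi$ of $F$ satisfies $|\varphi(\xi)|\le C/|\xi|$, and
$$\Gamma_{jk}=\tfrac12\varphi(M(u_j-u_k))+\tfrac12\varphi(M(u_j+u_k))-\varphi(Mu_j)\varphi(Mu_k).$$
So, for large $M$, we have $1/4\le\Gamma_{jj}\le1$, and $|\Gamma_{jk}|\le CM^{-1/2}$ for $j\ne k$. Set
$$\lambda=\Big(\frac{\log N}{2n}\Big)^{1/2},\qquad Y_j=-W(u_j)/\beta,\qquad\xi_j=\frac{\exp(\lambda Y_j)}{E\exp(\lambda Y_j)} .$$
The summands of $Y_j$ are bounded and $n\lambda^3\to0$. Expanding their cumulant generating functions gives, uniformly in $j$ and $k$,
$$\log E\exp(\lambda Y_j)=\tfrac14\Gamma_{jj}\log N+o(1),\qquad\log E\xi_j\xi_k=\tfrac12\Gamma_{jk}\log N+o(1).$$
The average of the $\xi_j$ thus has mean one and variance at most
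$$2N^{-1/2}+\exp\{CM^{-1/2}\log M+o(1)\}-1,$$
which is below $1/40$ for large $M$ and $n$. By Chebyshev's inequality, with probability at least $0.9$ some $\xi_j$ is at least $1/2$. For that $j$ we have $\lambda Y_j\ge(\log N)/16-1$, which gives (A.7).

For the third event, call a sequence $y_1,\dots,y_l$ of observations a *$z$-chain* if $(y_{i+1}-y_i)'(y_i-z)>0$ for all $i<l$. The distance from $z$ increases strictly along such a chain. The event is that, for every $z\in\{-u_1,\dots,-u_N\}$, every $z$-chain satisfies
$$l\le L(|y_l-z|-|y_1-z|)+2n^{1/2}. \tag{A.8}$$
A chain violating (A.8) has $h=l-1\ge n^{1/2}$ steps, and its radial increments $t_1,\dots,t_h$ have sum at most $h/L$. Given $y_i$ and $t_i$, the point $y_{i+1}$ lies in a cap of height $t_i$ on a sphere about $z$ of radius at most $2$. This cap has area at most $Ct_i^{(p-1)/2}$. Integrating in polar coordinates about $z$, we bound the expected number of such chains by
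$$n(Cn)^h\int_{t_i>0,\ \sum t_i\le h/L}\ \prod_{i=1}^h t_i^{(p-1)/2}\,dt\ \le\ n(Cn)^hL^{-h(p-1)/2}\,\frac{(h/L)^h}{h!}\ \le\ n\big(CA^{-(p+1)/2}\big)^h .$$
The first inequality is that between the geometric and arithmetic means. Fix $A$ so that the last expression is at most $n2^{-h}$. Its sum over $h\ge n^{1/2}$ and the $N$ centers tends to zero.

From now on we work on the intersection of the three events, with $n$ large.

*Step 4. A lower bound for $G$.* Let $1/4<|y|<1$ and $\bar y=y/|y|$. We claim that
$$\psi(y)\ge s_0+W(\bar y)+L(3-|y|)-nZ_n/2-2\Lambda^2/L. \tag{A.9}$$
If $\sigma(a)\ge1/2$, then by (A.3) the bracket in (A.5) is at least $c_0n/4-nZ_n/2$. This exceeds the right side of (A.9), because $2\beta n+3L<c_0n/4$.

If $\sigma(a)<1/2$, put $u=v/|v|$. By (A.4), the bracket is at least
$$s_0+W(u)+L(3-u'y)-nZ_n/2+\big[(\tfrac12-8\beta)\,n\,d(a)-(\Lambda+L)\sigma(a)\big].$$
The last term is nonnegative by (A.3), since $\Lambda+L=o(n)$. Moreover,
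$$W(u)-Lu'y\ \ge\ W(\bar y)-L|y|-\Lambda|u-\bar y|+\tfrac12L|y|\,|u-\bar y|^2\ \ge\ W(\bar y)-L|y|-2\Lambda^2/L .$$
This proves (A.9). Its right side is continuous in $y$, and $O_j\subset V_j$. Hence $G(y)$ is at least that right side minus one. By (A.6),
$$G(ru_1)\ge s_0+L(3-r)-Cn^{1/2},\qquad 1/2\le r\le3/4. \tag{A.10}$$

*Step 5. An upper bound at a dent.* Let $u_*$ attain the minimum in (A.7), and put $z=-u_*$. For any $x$, choose a unit vector $u$ with $x-z=|x-z|u$. Then
$$u'x=|x-z|-1+\tfrac12|u-u_*|^2,$$
and therefore
$$(3-u'x)_+\le4-\min\{|x-z|,2\}-\tfrac12|u-u_*|^2 .$$
Take $a=u$ in (A.5), and use $d_n(u)\le Z_n$ and $W(u)\le W(u_*)+\Lambda|u-u_*|$. We obtain, for all $x$,
$$\psi(x)\le\Psi(x):=s_0+W(u_*)+\frac{nZ_n}2+\frac{\Lambda^2}{2L}+L\big(4-\min\{|x-z|,2\}\big).$$

Let $y_0=u_*/2$ and $j=G(y_0)$. Suppose that $y_i\in V_{j-i}$ has been chosen, with $i<j$ and $\Psi(y_i)\le j-i$. On the open halfspace $\{x:(x-y_i)'(y_i-z)>0\}$ we have $\psi\le\Psi\le j-i$, so this halfspace misses $O_{j-i}$. By the definition of $V_{j-i}$, it must contain an observation $y_{i+1}\in V_{j-i-1}$.

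Continue until the first index $l$ with $l=j$ or $\Psi(y_l)>j-l$. Since $\Psi\ge\psi\ge0$, in either case $j\le l+\Psi(y_l)$. If $l\ge1$, then $y_1,\dots,y_l$ is a $z$-chain, and its points lie at distances from $z$ between $|y_0-z|$ and $2$. By (A.8),
$$j\le l+\Psi(y_0)-L(|y_l-z|-|y_0-z|)\le\Psi(y_0)+2n^{1/2}.$$
This bound also holds if $l=0$. Since $|y_0-z|=3/2$, (A.6) and (A.7) give, for some $c_*>0$ depending only on $p$,
$$G(y_0)\le s_0+\tfrac52L-2c_*(n\log M)^{1/2}+Cn^{1/2}. \tag{A.11}$$

*Step 6. Conclusion.* Put $r=1/2+c_*(n\log M)^{1/2}/L$. For large $M$ we have $r\le3/4$, and (A.10) and (A.11) give $G(ru_1)\ge G(y_0)$. By the choice of $\beta$, we also have, for large $n$,
$$H_n(ru_1)\ge n\{1-F_1(3/4)-Z_n\}\ge3\beta n\ge G(y_0).$$
Hence $D_n(ru_1)\ge D_n(y_0)$, and so $R_n(ru_1)\le R_n(y_0)$. On the unit ball $U(x)=|x|^p$. By (2.5),
$$2\Delta_n(0)+\frac2n\ \ge\ r^p-2^{-p}\ \ge\ c\,\frac{(\log M)^{1/2}}{M^4}.$$
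This holds with probability at least $0.7$. For $p=2$ the right side is a positive multiple of $n^{-1/6}(\log n)^{1/2}$, and for $p\ge3$ it is a positive constant. □
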